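# AN EXPONENTIAL DEPTH HIERARCHY FOR DEEP GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Gaussian processes (DGPs) are Bayesian models defined as compositions of Gaussian processes (GPs). Two basic questions are which stochastic processes they can approximate and whether depth helps once the kernels may be chosen freely. In this work, we show that two layers with deep ensemble kernels approximate every measurable stochastic process on a cube. Our main result is that every further layer nevertheless gives an exponential advantage. For each $L$, there is a DGP with $L+1$ layers, linear kernels, and width equal to the input dimension $D$ that no DGP with $L$ layers can approximate, whatever its kernels and widths, unless some layer has a mean-square Lipschitz constant exponential in $D$. This order is optimal. We also determine, up to $o(D)$ directions, which nondegenerate priors for linear regression can be approximated at subexponential cost when depth is unlimited: they are the Gaussian scale mixtures. Laplace and spike-and-slab priors are therefore exponentially expensive however many hidden layers are used.

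## 1 INTRODUCTION

A GP is limited both by its kernel and by its Gaussianity. Deep kernel learning addresses the first limitation. The deep ensemble kernel learning (DEKL) model applies a linear base kernel to an ensemble of neural "learners", and it approximates every continuous kernel (Anonymous, Thm. 1; see also Sarkar & Panaretos, 2021). DGPs address the second limitation by composing GPs (Damianou & Lawrence, 2013). The DEKL paper closes with the conjecture that DGPs with DEKL kernels approximate all DGPs with continuous kernels, and it suggests that this could lead to a universal model for stochastic processes.

For neural networks, universality was followed by the more informative question of what depth makes cheap (Eldan & Shamir, 2016; Telgarsky, 2016; Safran, 2026). Those separations do not transfer to DGPs, because a single kernel may already contain a deterministic network of any depth. A hierarchy for DGPs must instead count the layers at which randomness enters.

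Work on depth in DGP priors has mostly fixed a family of kernels. It includes the study of infinite depth (Duvenaud et al., 2014; Dunlop et al., 2018; Kozdoba & Mannor, 2026) and of wide networks with bottlenecks (Agrawal et al., 2020). Giordano et al. (2022) separate GPs from DGPs by the rate at which they learn a fixed function. Closest to this paper are Vladimirova et al. (2019) and Pleiss & Cunningham (2021), who show that depth makes tails heavier. Tails alone cannot give a hierarchy, since a two-layer DGP with a suitable kernel has arbitrarily heavy tails.

In this work, we prove the conjecture and show that two layers already give a universal model. We then prove an exponential separation between every pair of consecutive depths, against all kernels and all widths. We also exhibit familiar priors that remain exponentially expensive at unlimited depth. Both lower bounds come from a rigidity theorem: a DGP that approximates a high-dimensional linear process at subexponential cost must be nearly affine in the Gaussian weights of a hidden layer, however nonlinear its kernels are. Only after this step do the tails reveal the depth.

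## 2 DEEP GAUSSIAN PROCESSES AS MODELS FOR STOCHASTIC PROCESSES

Let $\mathcal X=[-1,1]^D$, with uniform probability measure $\mu$. For $v\in\mathbb R^n$, we write $|v|$ for the Euclidean norm and $\|v\|=|v|/\sqrt n$ for the root mean square. A *process* is a jointly measurable random function from $\mathcal X$ to a Euclidean space. We compare the laws of two processes by

$$d(f,f')=\inf_{\text{couplings}}\ \mathbb E\int\min\big(1,\|f(x)-f'(x)\|\big)\,d\mu(x).\tag{1}$$

This metrizes weak convergence of laws when paths carry the topology of convergence in measure. A lower bound on $d$ also bounds from below the Wasserstein distances built on the $L^p$ and uniform norms.

A *DGP of depth $L$* is a composition $f=g_L\circ\cdots\circ g_1$ of independent layers $g_l:\mathbb R^{H_{l-1}}\to\mathbb R^{H_l}$, with $H_0=D$. The coordinates of $g_l$ are i.i.d. centered GPs with a continuous kernel $k_l$. This is the standard prior (Pleiss & Cunningham, 2021), and it includes fully connected Bayesian networks with i.i.d. centered Gaussian weights. We also allow a continuous mean function $m$ in the last layer, since otherwise $f$ and $-f$ have the same law. The layers $l<L$ are *hidden*, and we write $h_l=g_l\circ\cdots\circ g_1$.

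Fix a continuous non-polynomial activation $\sigma$. A *DEKL kernel* is $\Phi(v)^\top V\Phi(v')$, where $V$ is positive semidefinite and the learners are $\Phi_i=\sigma\circ\beta_i$ with $\beta_i$ affine.

**Theorem 1** (Universal process approximation theorem)**.**

*(a) Every DGP is a $d$-limit of DGPs of the same depth and widths whose kernels are DEKL kernels and whose mean is a linear combination of learners. Centered DGPs are limits of centered ones.*

*(b) Every process on $\mathcal X$ is a $d$-limit of DGPs of depth two, and hence of such DGPs with DEKL kernels. If $D=1$ and the process has continuous paths, the depth-two DGPs can be chosen to converge uniformly on $\mathcal X$, in probability.*

The proof is in Appendix A. It stores the location of $x$ in the single number $k_1(x,x)$, in the spirit of Kolmogorov (1957).

**Remark 2.** *Uniform approximation fails for $D\ge2$. At any depth $L\ge2$, the law of $f(x)$ depends only on $k_1(x,x)$. This function takes equal values at some pair of antipodal unit vectors, so even $x\mapsto x$ is not a uniform limit.*

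### 2.1 Exponential depth hierarchy

We measure the cost of a DGP by its *gain*

$$\Gamma=\prod_{l=1}^L\max(1,S_l),\qquad S_l=\sup_{v\ne v'}\frac{\big(\mathbb E|g_l(v)-g_l(v')|^2\big)^{1/2}}{|v-v'|}.\tag{2}$$

A centered RBF layer with unit variance and length-scale $\ell$ has $S_l=\sqrt{H_l}/\ell$. A centered DEKL layer has $S_l\le(H_l\|V\|_{\rm op})^{1/2}\,\mathrm{Lip}(\Phi)$. Thus, for fixed depth and Lipschitz $\sigma$, a DGP with DEKL kernels has exponential gain only if its width, its number of learners, or its weights are exponentially large.

Let $f^*_{L+1}$ be the centered DGP of depth $L+1$ with all widths equal to $D$ and with the linear kernels

$$k_1(x,x')=\frac{x^\top x'}{D},\qquad k_l(v,v')=v_1v_1'+\frac{v^\top v'}{D}\quad(2\le l\le L+1).\tag{3}$$

This is a Bayesian linear network in which one unit of each hidden layer has increased relevance. Its gain is $(D+1)^{L/2}$.

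**Theorem 3** (Depth hierarchy theorem)**.** *For every $L\ge1$ there exist $\epsilon,c>0$ and $D_0$ such that, for all $D\ge D_0$, every DGP $f$ of depth at most $L$ with $d(f,f^*_{L+1})\le\epsilon$ has gain at least $e^{cD}$. The widths and kernels of $f$ are unrestricted.*

*Conversely, for every $L$ and $\epsilon>0$ there exists $C$ such that, for all large $D$, some DGP of depth two and gain at most $e^{CD}$ is within $\epsilon$ of $f^*_{L+1}$.*

The proof is in Appendix C. At a small fixed accuracy, the cost of $f^*_{L+1}$ is therefore $e^{\Theta(D)}$ with at most $L$ layers, for $L\geq 2$, and polynomial with one more.

**Remark 4.** *It matters that the hidden layers are centered. With a linear hidden mean, as used by Salimbeni & Deisenroth (2017), depth two and polynomial gain suffice for $f^*_{L+1}$ (Appendix C). Theorem 3 thus also shows that such means can give an exponential advantage.*

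### 2.2 Unlimited depth

We next consider scalar Bayesian linear regression, $x\mapsto a^\top x$, and place no bound on the depth.

**Theorem 5.** *Along a sequence $D\to\infty$, let $a=a_D$ be random vectors in $\mathbb R^D$. Assume that $|a|^2$ is uniformly integrable and that $\mathbb E\,aa^\top\succeq(\tau_0/D)I$ for a fixed $\tau_0>0$.*

*Suppose that DGPs $f_D$, of arbitrary depths at least two and of gain $e^{o(D)}$, satisfy $d(f_D,a^\top x)\to0$. Then there are deterministic subspaces $W$ of codimension $o(D)$, centered Gaussian vectors $\gamma$ in $W$, and scalars $\alpha\ge0$ independent of $\gamma$ such that, under some coupling,*

$$\mathbb E\,|P_Wa-\alpha\gamma|^2\to0,\tag{4}$$

*where $P_W$ is the orthogonal projection. Conversely, if $a=\alpha\gamma$, then such DGPs exist with depth three.*

**Corollary 6.** *Let the coordinates of $\sqrt D\,a$ be i.i.d. with a fixed non-Gaussian law of mean zero and variance one. There exist $\epsilon,c>0$ such that, for all large $D$, every DGP of depth at least two within $\epsilon$ of $a^\top x$ has gain at least $e^{cD}$.*

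The proofs are in Appendix D. Extra layers can thus supply a random overall amplitude cheaply, but they cannot cheaply supply a separate random relevance for each input.

### 2.3 Rigidity

Each $k_l$ has a continuous feature map $\psi_l$ into $\ell^2$. We may therefore write $g_l(v)=G_l\psi_l(v)$, plus $m(v)$ in the last layer, where the $G_l$ are independent $H_l\times\infty$ arrays of independent standard Gaussians.

Fix a hidden layer $l$. Put $\omega=(G_1,\dots,G_{l-1})$ and $\|U\|_\omega^2=\mathbb E[\|U\|^2\mid\omega]$. Let $\Pi_l$ be the orthogonal projection onto the Wiener chaoses of order at least two in $G_l$, so that $\Pi_lU=0$ exactly when $U$ is affine in $G_l$.

Split $x=(\xi,\zeta)$ into its first $\lfloor D/2\rfloor$ coordinates and the rest. The *half increments* are $(\xi-\xi',0)$ and $(0,\zeta-\zeta')$, where $x,x'\sim\mu$ are independent of each other and of everything else.

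**Theorem 7** (Rigidity theorem)**.** *Along a sequence $D\to\infty$, let $f$ be DGPs of gain $e^{o(D)}$, coupled with random matrices $A$ so that $\mathbb E\int\min(1,\|f(x)-Ax\|)\,d\mu\to0$. Assume that $\|Ax\|^2$ is uniformly integrable under $\mathbb P\otimes\mu$. Assume also that, for some $\tau,c>0$ and all large $D$, both half increments $v$ satisfy*

$$\mathbb P\big(\|Av\|_\omega<\tau\big)\le e^{-cD}.\tag{5}$$

*Let $\bar f$ be the projection of $f$ onto the ball $\{\|\cdot\|\le M\}$, where $M\to\infty$ slowly enough. Then*

$$\mathbb E\int\|\bar f(x)-Ax\|^2\,d\mu\to0\qquad\text{and}\qquad\mathbb E\int\|\Pi_l\bar f(x)\|^2\,d\mu\to0.\tag{6}$$

We give the proof in Appendix B. Intuitively, a layer with subexponential gain cannot store much of $x$ in its variance. The variance is then essentially constant on a set large enough to contain a grid $\{(\xi_i,\zeta_j)\}$. A linear target maps the rectangles of this grid to parallelograms, and the higher chaoses cannot do so.

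## 3 CONCLUSION

We have shown that DGPs with DEKL kernels are a universal model for stochastic processes at depth two, and that each additional layer can reduce the cost of a prior from exponential to polynomial. We have also seen that some elementary priors remain expensive however many hidden layers are used.

Several questions remain open. The processes in Thm. 3 have $D$ outputs, and we do not know whether the hierarchy persists for scalar outputs. Theorem 5 suggests that a scalar example would have to be nonlinear. Our proof also gives no explicit dependence of $\epsilon$ and $c$ on $L$. Finally, our results concern the approximation of priors, and their consequences for posterior risk remain to be studied.

## REFERENCES

D. Agrawal, T. Papamarkou, and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *JMLR*, 21(175), 2020.

Anonymous. Deep ensemble kernel learning. Manuscript under double-blind review.

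A. Damianou and N. Lawrence. Deep Gaussian processes. In *AISTATS*, 2013.

A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *NeurIPS*, 2016.

M. Dunlop, M. Girolami, A. Stuart, and A. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 19, 2018.

D. Duvenaud, O. Rippel, R. Adams, and Z. Ghahramani. Avoiding pathologies in very deep networks. In *AISTATS*, 2014.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

M. Giordano, K. Ray, and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. In *NeurIPS*, 2022.

R. Graham, B. Rothschild, and J. Spencer. *Ramsey Theory*. Wiley, 2nd edition, 1990.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

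T. Kővári, V. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 3, 1954.

M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

G. Pleiss and J. Cunningham. The limitations of large width in neural networks: A deep Gaussian process perspective. In *NeurIPS*, 2021.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

H. Salimbeni and M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. In *NeurIPS*, 2017.

S. Sarkar and V. Panaretos. CovNet: Covariance networks for functional data on multidimensional domains. arXiv:2104.05021, 2021.

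M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

M. Vladimirova, J. Verbeek, P. Mesejo, and J. Arbel. Understanding priors in Bayesian neural networks at the unit level. In *ICML*, 2019.

## A PROOF OF UNIVERSAL PROCESS APPROXIMATION THEOREM

*Proof of Thm. 1.* (a) The map $\psi_l$ sends compact sets to compact subsets of $\ell^2$, so its coordinate truncations converge locally uniformly. Linear combinations of learners approximate continuous functions uniformly on compact sets (Leshno et al., 1993). Hence there are maps $\psi_l^{(n)}=U_n\Phi^{(n)}$, with $U_n$ a finite matrix, that converge to $\psi_l$ locally uniformly. Their kernels are DEKL kernels with $V=U_n^\top U_n$. Approximate $m$ in the same way, keeping it zero if it is zero, and use the same arrays $G_l$ for all $n$.

Fix $x$ and suppose that $h^{(n)}_{l-1}(x)\to h_{l-1}(x)$ in probability. Then

$$\Delta_n=\psi_l^{(n)}(h^{(n)}_{l-1}(x))-\psi_l(h_{l-1}(x))\to0$$

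in probability. Given the earlier layers, $G_l\Delta_n$ has second moment $H_l|\Delta_n|^2$, so it too tends to zero in probability. The means converge likewise. Induction on $l$ and dominated convergence prove (a).

(b) We first construct an encoding of $x$. Given $n\ge2$, split $\mathcal X$ into $J=n^D$ equal cubes with centers $q_1,\dots,q_J$. Shrink each cube about its center by the factor $1-1/(nD)$. The shrunken cubes have total measure at least $1-1/n$ and are at mutual distance at least $2/(n^2D)$. By Lipschitz extension, there is an $n^2D$-Lipschitz function $r:\mathbb R^D\to[1,2]$ with

$$r(x)=r_j:=1+j/J\quad\text{on the }j\text{th shrunken cube.}\tag{7}$$

A first layer of width $H$ with kernel $r(x)r(x')$ is $h_1(x)=r(x)Z$, where $Z\sim\mathcal N(0,I_H)$.

The space of measurable functions with convergence in measure is separable, and Lipschitz functions are dense in it. It therefore suffices to approximate a process $f_I$, where $f_1,\dots,f_N$ are Lipschitz functions and $I$ is uniform on $\{1,\dots,N\}$.

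Choose bounded Lipschitz functions $F_i$ on $\mathbb R$ with $F_i(r_j)=f_i(q_j)$. For large $n$, each $F_i\circ r$ is close to $f_i$ in measure. Split $\mathbb R$ into $N$ intervals of equal Gaussian measure. Let $\chi_i:\mathbb R\to[0,1]$ be Lipschitz, zero outside the $i$th interval, and equal to one on that interval apart from a set of arbitrarily small Gaussian measure. Give the second layer the zero kernel and the Lipschitz mean

$$m(h)=\sum_{i=1}^N\chi_i\!\left(\frac{e_1^\top h}{\max(\|h\|,1/2)}\right)F_i(\|h\|).$$

As $H\to\infty$ we have $\|Z\|\to1$. Hence $m(r(x)Z)\to\sum_i\chi_i(Z_1)F_i(r(x))$ uniformly in $x$, in probability. Taking $I$ to be the index of the interval containing $Z_1$ proves the claim.

If $D=1$ and the paths are continuous, argue in $C(\mathcal X)$ with $r(x)=2+x$ and $F_i(2+x)=f_i(x)$. All the DGPs constructed in (b) have finite gain. □

## B PROOF OF RIGIDITY THEOREM

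The first lemma says that a power series kernel that is nearly additive on a large grid must be nearly affine.

**Lemma 8.** *Given $K,\tau>0$, there are $C,\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0]$ and some integer $k=k(\delta)$. Let $p(t)=\sum_{n\ge0}\lambda_nt^n$, with $\lambda_n\ge0$ and $p(1)\le K^2$. For $i,j\le k$, let $u_{ij}$ be unit vectors in a Hilbert space, and let $y_{ij},v_i,w_j$ be vectors in another, with*

$$\langle y_{ij},y_{i'j'}\rangle=p(\langle u_{ij},u_{i'j'}\rangle),\qquad|y_{ij}-v_i-w_j|\le\delta.$$

*If $|v_i-v_{i'}|\ge\tau$ for all $i\ne i'$ and $|w_j-w_{j'}|\ge\tau$ for all $j\ne j'$, then $\sum_{n\ge2}\lambda_n\le C\delta$.*

*Proof.* Implied constants depend only on $K$ and $\tau$.

*Step 1: choosing a rectangle.* Color each rectangle $\{i<i'\}\times\{j<j'\}$ by recording which of the six inner products among its four vectors $u$ are below $-\delta$. The product Ramsey theorem (Graham et al., 1990, Sec. 5.1) says that, for any $N$ and all large $k$, some $N\times N$ subgrid has all its rectangles of one color. Take $N\ge1+1/\delta$.

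Suppose that one of the six inner products is below $-\delta$ in this color. Then a boundary row, a boundary column, or one of the two diagonals of the subgrid consists of $N$ unit vectors with all pairwise inner products below $-\delta$. Their sum has squared norm less than $N-N(N-1)\delta\le0$, which is impossible. So some rectangle has all six inner products at least $-\delta$. Label its corners $1,2,3,4$ in cyclic order.

*Step 2: comparing sides and diagonals.* Put $d_{ab}=1-\langle u_a,u_b\rangle=\frac12|u_a-u_b|^2$ and

$$Q(t)=\sum_{n\ge1}\lambda_n\big(1-(1-t)_+^n\big).$$

The function $Q$ is concave and nondecreasing on $[0,\infty)$. Since $|p(t)-p(0)|\le K^2\delta$ on $[-\delta,0]$, we have $\frac12|y_a-y_b|^2=Q(d_{ab})+O(\delta)$. We use the identity

$$|z_1-z_2+z_3-z_4|^2=\sum_{\text{sides}}|z_a-z_b|^2-\sum_{\text{diagonals}}|z_a-z_b|^2.\tag{8}$$

By hypothesis $|y_1-y_2+y_3-y_4|\le4\delta$, so opposite sides of the $y$-quadrilateral have squared lengths equal up to $O(\delta)$. The same is true of its diagonals, because the $y_a$ have equal norms and $y_1+y_3=y_2+y_4+O(\delta)$. Put $b_1=\max(d_{12},d_{34})$ and $b_2=\max(d_{23},d_{41})$. Applying Eq. 8 to the $y_a$ shows that both $Q(d_{13})$ and $Q(d_{24})$ equal $Q(b_1)+Q(b_2)+O(\delta)$.

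Applying Eq. 8 to the $u_a$ gives $\min(d_{13},d_{24})\le b_1+b_2$. Hence $Q(b_1)+Q(b_2)\le Q(b_1+b_2)+O(\delta)$. Let $b=\min(b_1,b_2)$. Concavity and the separation hypothesis give, respectively,

$$2Q(b)-Q(2b)\le O(\delta),\qquad Q(b)\ge\tau^2/2-O(\delta).\tag{9}$$

*Step 3: strict concavity.* Put $t_n=(1-b)_+^n$. The coefficient of $\lambda_n$ in $2Q(b)-Q(2b)$ is

$$\kappa_n=1-2t_n+(1-2b)_+^n\ge0.$$

We claim that $\kappa_n\ge(1-t_n)^2/2$ for $n\ge2$. This is clear if $t_n<1/4$. Otherwise, convexity of $t\mapsto t_+^{n/2}$ gives $(1-2b)_+^{n/2}\ge2\sqrt{t_n}-1\ge0$, and so

$$\kappa_n\ge2(1-\sqrt{t_n})^2\ge(1-t_n)^2/2.$$

By Eq. 9, it follows that $\sum_{n\ge2}\lambda_n(1-t_n)^2=O(\delta)$. Cauchy–Schwarz then gives $\sum_{n\ge2}\lambda_n(1-t_n)=O(\sqrt\delta)$. For small $\delta$, the second part of Eq. 9 forces $\lambda_1(1-t_1)\ge\tau^2/4$. Thus $1-t_n\ge1-t_1\ge\tau^2/(4K^2)$ for all $n\ge1$, and $\sum_{n\ge2}\lambda_n=O(\delta)$. □

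We now return to the setting of Thm. 7. Let $F(v)$ be the clipped value of $g_L\circ\cdots\circ g_{l+1}(v)$, viewed as an element of the Hilbert space of square-integrable functions of $G_{l+1},\dots,G_L$. The map $F$ is bounded, and it is $\Gamma$-Lipschitz by independence of the layers. Then

$$\bar f(x)=F(G_l\varphi(x)),\qquad\varphi(x)=\psi_l(h_{l-1}(x)),$$

where $\varphi$ is determined by $\omega$ and $h_0(x)=x$. Write $\varphi(x)=|\varphi(x)|u(x)$, where $u(x)$ is a unit vector, taken to be $e_1$ when $\varphi(x)=0$. Put $s(x)=\sqrt{H_l}\,|\varphi(x)|$. Then

$$\mathbb E|s(x)-s(0)|^2\le\mathbb E|h_l(x)-h_l(0)|^2\le\Gamma^2D.\tag{10}$$

The next lemma makes the variance constant on a large set. Its power series is the usual dual of an activation function (Daniely et al., 2016).

**Lemma 9.** *Fix $\omega$, $\delta>0$, and a measurable set $E_0\subset\mathcal X$ on which $|s(x)-s(0)|\le\Gamma D$. There are $r\ge0$ and $E\subset E_0$ with*

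$$\mu(E)\ge\frac{\mu(E_0)}{1+2\Gamma^2D/\delta}$$

*such that $Y(x)=F(rG_lu(x))$ satisfies $\|Y(x)-\bar f(x)\|_\omega\le\delta$ on $E$. Moreover, for some $\lambda_n\ge0$,*

$$\langle Y(x),Y(x')\rangle_\omega=\sum_{n\ge0}\lambda_n\langle u(x),u(x')\rangle^n,\qquad\|\Pi_lY(x)\|_\omega^2=\sum_{n\ge2}\lambda_n.\tag{11}$$

*Proof.* Cover the range of $s$ on $E_0$ by at most $1+2\Gamma^2D/\delta$ intervals of length $\delta/\Gamma$. Let $E$ be the preimage of largest measure, and let $\sqrt{H_l}\,r$ be a value of $s$ on $E$. Since $\mathbb E|G_lu|^2=H_l$, we have

$$\|Y(x)-\bar f(x)\|_\omega\le\Gamma\,|s(x)-\sqrt{H_l}\,r|\le\delta\quad\text{on }E.$$

Expand $F(rz)=\sum_\beta c_\beta\,\mathrm{He}_\beta(z)$ in the orthonormal Hermite polynomials on $\mathbb R^{H_l}$. The variable $\mathrm{He}_\beta(G_lu)$ lies in the chaos of order $|\beta|$, and

$$\mathbb E\,\mathrm{He}_\beta(G_lu)\,\mathrm{He}_{\beta'}(G_lu')=\mathbf 1_{\beta=\beta'}\langle u,u'\rangle^{|\beta|}.$$

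So Eq. 11 holds, with $\lambda_n$ the sum of the squared norms of the $c_\beta$ with $|\beta|=n$. □

*Proof of Thm. 7.* We have

$$\|\bar f(x)-Ax\|\le\min\big(2M,\|f(x)-Ax\|\big)+\|Ax\|\,\mathbf 1_{\|Ax\|>M}.$$

With uniform integrability, this gives the first limit in Eq. 6 when $M\to\infty$ slowly enough.

It follows that $\|\bar f(x)\|^2$ is uniformly integrable. So are its conditional expectation $\|\bar f(x)\|_\omega^2$ and the smaller variable $\|\Pi_l\bar f(x)\|_\omega^2$. If the second limit fails, then for some $\eta>0$ and along a subsequence,

$$(\mathbb P\otimes\mu)\big(\|\Pi_l\bar f(x)\|_\omega>\eta\big)\ge3\eta.$$

Choose $K$ so that $\|\bar f(x)\|_\omega>K-1$ has probability at most $\eta$ for all $D$. Take $C,\delta_0$ from Lemma 8. Fix $\delta\le\min(1,\delta_0/2)$ with $\sqrt{2C\delta}+\delta<\eta$, and put $k=k(2\delta)$. None of these constants depends on $D$.

Call $\omega$ *good* if both half increments satisfy $\mathbb P_v(\|Av\|_\omega<\tau)\le e^{-cD/2}$. By Eq. 5 and Markov's inequality, $\omega$ is good with probability tending to one. Combine this with Eq. 10, the first limit in Eq. 6, and Fubini's theorem. For large $D$, we obtain a good $\omega$ and a set $E_0$ with $\mu(E_0)\ge\eta$ on which

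$$\|\Pi_l\bar f(x)\|_\omega>\eta,\quad\|\bar f(x)\|_\omega\le K-1,\quad\|\bar f(x)-Ax\|_\omega\le\delta,\quad|s(x)-s(0)|\le\Gamma D.$$

Lemma 9 gives $E\subset E_0$ with $\mu(E)\ge e^{-o(D)}$.

Sample $\xi_1,\dots,\xi_k$ and $\zeta_1,\dots,\zeta_k$ independently and uniformly. Two applications of Jensen's inequality, as in Kővári et al. (1954), give

$$\mathbb P\big(\text{all }(\xi_i,\zeta_j)\in E\big)\ge\Big(\mathbb E_\zeta\big(\mathbb E_\xi\mathbf 1_E\big)^k\Big)^k\ge\mu(E)^{k^2}\ge e^{-o(D)}.$$

Put $v_i=A(\xi_i,0)$ and $w_j=A(0,\zeta_j)$, viewed as vectors with the norm $\|\cdot\|_\omega$. Since $\omega$ is good, the separation hypothesis of Lemma 8 fails with probability at most $k^2e^{-cD/2}$. For large $D$, some grid therefore lies in $E$ and is separated.

Apply Lemma 8 to $y_{ij}=Y(\xi_i,\zeta_j)$ and $u_{ij}=u(\xi_i,\zeta_j)$, with $2\delta$ in place of $\delta$. Here $p(1)=\|Y\|_\omega^2\le K^2$. By Eq. 11, we get $\|\Pi_lY\|_\omega^2\le2C\delta$. Hence $\|\Pi_l\bar f\|_\omega\le\sqrt{2C\delta}+\delta<\eta$ on $E$, a contradiction. □

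## C PROOF OF DEPTH HIERARCHY THEOREM

Write $f^*_{L+1}(x)=Ax$. The matrix $A$ is a polynomial in $(L+1)D^2$ standard Gaussians. Conditioning on one layer at a time shows that, for fixed $v$,

$$\|Av\|^2\overset{d}{=}\|v\|^2\,\|Z_{L+1}\|^2\prod_{l=1}^L\big(Z_{l,1}^2+\|Z_l\|^2\big),\tag{12}$$

where the $Z_l\sim\mathcal N(0,I_D)$ are independent. In particular, $\mathbb E\|Av\|^2=2^L\|v\|^2$, and $\mathbb E\|Ax\|^4$ is bounded uniformly in $D$ and $x\in\mathcal X$.

*Proof of the lower bound.* Suppose it fails. Then, along a sequence $D\to\infty$, there are DGPs $f$ of gain $e^{o(D)}$ with $d(f,f^*_{L+1})\to0$. We may assume that they have a common depth $L'\le L$. Choose nearly optimal couplings. By the gluing lemma, the arrays generating $f$ may be defined on the same space as $A$.

*Step 1: rigidity applies to every hidden layer.* A half increment has $\mathbb E\|v\|^2\to1/3$. By Chernoff bounds, outside an event of probability $e^{-\Omega(D)}$ we have $\|v\|^2\ge1/4$ and $\|Z_l\|^2\ge1/2$ for all $l$. Define $\tau$ by $4\tau^2=2^{-L-3}$. Then Eq. 12 gives $\mathbb P(\|Av\|<2\tau)\le e^{-\Omega(D)}$.

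If $\|Av\|_\omega<\tau$, Markov's inequality gives $\mathbb P(\|Av\|<2\tau\mid\omega,v)\ge3/4$. So Eq. 5 holds for every hidden layer, whatever the coupling. Apply Thm. 7, with $M^2=o(D)$.

The projections $\Pi_l$ commute. Hence

$$P(x)=\prod_{l<L'}(I-\Pi_l)\,\bar f(x)$$

satisfies $\mathbb E\int\|P-\bar f\|^2d\mu\to0$. Choose points $x=x_D$ such that $\|x\|^2\to1/3$ and such that both $\mathbb E\|P(x)-\bar f(x)\|^2$ and $\mathbb E\|\bar f(x)-Ax\|^2$ tend to zero.

*Step 2: a moment bound.* Let $\mathbb E'$ denote expectation over the last layer only, and put $R=(\mathbb E'\|P(x)\|^2)^{1/2}$. Then $R$ is the norm of a Hilbert-valued variable lying in the chaoses of order at most $L-1$ of the hidden layers.

Gaussian hypercontractivity states that a real variable $U$ in the chaoses of order at most $n$ satisfies $\|U\|_{L^p}\le(p-1)^{n/2}\|U\|_{L^2}$ for $p\ge2$ (Janson, 1997, Ch. 5). Applying it to each coordinate, and using Minkowski's inequality in $L^{p/2}$, gives

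$$\|R\|_{L^p}\le(p-1)^{(L-1)/2}\|R\|_{L^2}.\tag{13}$$

*Step 3: the last layer barely changes the norm.* Given the hidden layers, $f(x)=b+\rho Z$ with $b$ and $\rho\ge0$ fixed and $Z\sim\mathcal N(0,I_D)$. Let $U=\|\bar f(x)\|=\min(\|f(x)\|,M)$.

If $\rho\le2M$, then $U$ is $2M/\sqrt D$-Lipschitz in $Z$, and the Gaussian Poincaré inequality bounds its conditional variance by $4M^2/D$. If $\rho>2M$, Anderson's inequality bounds the conditional probability that $U\ne M$ by $\mathbb P(\|Z\|<1/2)=O(1/D)$. In both cases the conditional variance is $O(M^2/D)$.

With $N=(\mathbb E'U^2)^{1/2}$, it follows that

$$\mathbb E'(U-N)^2=2N(N-\mathbb E'U)\le2\big(N^2-(\mathbb E'U)^2\big)=O(M^2/D).$$

Also $\mathbb E(R-N)^2\le\mathbb E\|P(x)-\bar f(x)\|^2\to0$. Therefore $R-\|Ax\|\to0$ in $L^2$.

*Step 4: comparing moments.* By Eq. 12, $R$ is bounded in $L^2$ and converges in law to

$$T=3^{-1/2}\prod_{l=1}^L(1+z_l^2)^{1/2},$$

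where the $z_l$ are independent standard Gaussians. Fatou's lemma and Eq. 13 give $\|T\|_{L^p}\le C_L\,p^{(L-1)/2}$ for all $p\ge2$. However,

$$\|T\|_{L^p}\ge3^{-1/2}\|z_1\|_{L^p}^L\ge c_L\,p^{L/2}.$$

This is a contradiction for large $p$. □

*Proof of the upper bound.* Use the first layer $r(x)Z$ from Eq. 7, with width $H=J^3$. Let $A(z)$ be the matrix $A$ built from the first $(L+1)D^2$ coordinates of $z\in\mathbb R^H$. Let $\mathcal Z$ be the set of $z$ for which these coordinates are at most $D$ in absolute value and $|\|z\|-1|\le1/(10J)$. Then $\mathbb P(Z\in\mathcal Z)\to1$ as $D\to\infty$.

The sets $r_j\mathcal Z$ are at mutual distance at least $1/(2J)$. Define $m(r_jz)=A(z)q_j$ for $z\in\mathcal Z$. On each set, both $|m|$ and the Lipschitz constant of $m$ are at most $D^{O(L)}$. So $m$ is $JD^{O(L)}$-Lipschitz on their union. Kirszbraun's theorem extends it to $\mathbb R^H$ with the same constant.

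Take a second layer with mean $m$ and zero kernel. The gain is at most $n^2J^{5/2}D^{O(L)}=e^{O(D)}$. On the $j$th cube, $\mathbb E\|A(x-q_j)\|^2\le2^L/n^2$. The distance to $f^*_{L+1}$ is therefore at most $(1+2^{L/2})/n+o(1)$, which is below $\epsilon$ for a large fixed $n$ and all large $D$. □

*Proof of Remark 4.* Take a hidden layer of width $D+(L+1)D^2$, with constant kernel $1$ and mean $(Dx,0)$. Its output is $(Dx+Z',Z'')$, where $Z'$ and $Z''$ are independent standard Gaussian vectors. Define $m(h',h'')=A(h'')h'/D$ where all coordinates are at most $2D$ in absolute value, and extend it by Kirszbraun's theorem. With zero kernel in the second layer, the gain is $D^{O(L)}$. Outside an event of vanishing probability, the error is $A(Z'')Z'/D$, whose mean square is $2^L/D^2$. □

## D PRIORS FOR LINEAR REGRESSION

*Proof of Thm. 5.* We apply Thm. 7 with $A=a^\top$ and $l=1$, so that $\omega$ is trivial. Since $\int(a^\top x)^2d\mu\le|a|^2$ and $\int(a^\top x)^4d\mu\le|a|^4$, the variables $(a^\top x)^2$ are uniformly integrable. Since $\mathbb E(a^\top v)^2\ge\tau_0\|v\|^2$ for fixed $v$, Eq. 5 holds.

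By Eq. 6, we can choose $\delta=\delta_D\to0$, with $\delta\ge1/D$, such that

$$\|\bar f(x)-a^\top x\|_{L^2}\le\delta\quad\text{and}\quad\|\Pi_1\bar f(x)\|_{L^2}\le\delta$$

on a set of measure at least $1/2$. Here $s$ is deterministic, so Eq. 10 allows us to apply Lemma 9. This gives a set $E$ with $\mu(E)\ge e^{-o(D)}$.

The Hermite terms of $Y(x)$ of order at most one have the form $c_0+c_1^\top G_1u(x)$. The coefficients $c_0\in\mathbb R$ and $c_1\in\mathbb R^{H_1}$ depend only on the later layers, and not on $x$. Thus

$$e(x):=a^\top x-c_0-c_1^\top G_1u(x)\quad\text{satisfies}\quad\mathbb E\,e(x)^2\le16\delta^2\ \text{ on }E.\tag{14}$$

Let $\mathbb E_E$ denote the average over $x\in E$, and let $\bar x$ and $\Sigma$ be the mean and covariance of $x$ under this average. The uniform law on $E$ has differential entropy $\log(2^D\mu(E))$, which is nonnegative for large $D$. Gaussians maximize entropy for a given covariance, so $\log\det\Sigma\ge-3D$. Also $\operatorname{tr}\Sigma\le D$. Since $\log t\le t$, at most $4D/\log(1/\delta)=o(D)$ eigenvalues of $\Sigma$ are below $\delta$. Let $W$ be the span of the remaining eigenvectors.

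Put $\alpha=|c_1|$ and $\theta=c_1/|c_1|$, with $\theta=e_1$ if $c_1=0$. Define

$$\gamma=P_W\Sigma^{-1}\,\mathbb E_E\big[(x-\bar x)\,\theta^\top G_1u(x)\big].$$

Given $c_1$, the row $\theta^\top G_1$ is a standard Gaussian sequence. So $\gamma$ is a centered Gaussian vector independent of $\alpha$. By the definition of $e$,

$$P_Wa-\alpha\gamma=P_W\Sigma^{-1}\,\mathbb E_E\big[(x-\bar x)e(x)\big].$$

The coordinates of $\Sigma^{-1/2}(x-\bar x)$ are orthonormal under $\mathbb E_E$. Bessel's inequality therefore bounds the squared norm of the right side by $\delta^{-1}\mathbb E_E\,e^2$. By Eq. 14, its expectation is at most $16\delta$. This proves Eq. 4.

For the converse, normalize so that $\mathbb E|\gamma|^2=1$. Then $\mathbb E\alpha^2$ is bounded, so the laws of $\alpha$ are tight. A first layer of width one with $S_1\le1$ produces $t=\gamma^\top x$, and $\mathbb E\int t^2d\mu=1/3$. Given an accuracy, we may therefore restrict $t$ to a fixed interval.

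On that interval, Thm. 1(b) approximates the process $t\mapsto\alpha t$ uniformly by a DGP of depth two and finite gain. By tightness, finitely many such DGPs serve for all $D$. The gain of the composition is thus bounded in terms of the accuracy alone. Letting the error tend to zero slowly gives gain $e^{o(D)}$. □

*Proof of Corollary 6.* Here $\mathbb E\,aa^\top=I/D$. The variable $|a|^2$ is an average of i.i.d. integrable variables, so it is uniformly integrable and tends to one in probability. If the corollary fails, Thm. 5 applies along some sequence $D\to\infty$. Since $\mathbb E|a-P_Wa|^2=o(1)$, we have $|a-\alpha\gamma|\to0$ and $\alpha|\gamma|\to1$ in probability.

By independence and Fubini's theorem, there are constants $t_D>0$ with $\alpha t_D\to1$ in probability. The Gaussian vector $\gamma'=\gamma/t_D$ then satisfies $|a-\gamma'|\to0$ in probability. Consequently,

$$\frac1D\sum_{i=1}^D\mathbb E\min\big(1,D(a_i-\gamma_i')^2\big)\le\mathbb E\min\big(1,|a-\gamma'|^2\big)\to0.$$

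For suitable indices $i=i_D$, the difference $\sqrt D\,a_i-\sqrt D\,\gamma_i'$ therefore tends to zero in probability. The fixed law of $\sqrt D\,a_i$ is then a weak limit of Gaussian laws, and so is Gaussian, a contradiction. □
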